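\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{\Large\bf Globalized distributionally robust optimization with several divergence penalties: a dichotomy, and the worst-case optimality of the moment-based framework}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.9in}
{\bf Abstract.}
We study globalized distributionally robust counterparts (GDRCs) in which a convex piecewise linear constraint may be violated in expectation by a weighted sum of $\phi$-divergences, measured from linear images of the true distribution to their normal ranges. All distribution sets are given by convex conditions on the first two noncentral moments, bound the covariance only from above, and leave the support free. Replacing each divergence, piece by piece, with a distance between moments gives a safe relaxation that can be approximated by semidefinite programs. We prove three results about this step. First, it is exact for all instances if and only if $\phi(0)$ is finite and $(\phi(t)-\phi(0))/t$ is convex. In that case the GDRC is equivalent to an explicit convex system of polynomial size. For every other finite generator that vanishes only at $1$, including that of the Kullback--Leibler divergence, checking the GDRC is coNP-hard when the number of penalties is part of the input. Second, every gap of the relaxation on a single rational instance becomes an NP-hardness gap on instances built from it. So no polynomial-time safe bound is less conservative in the worst case, unless P${}={}$NP. Third, suppose that means are zero, that the possible covariances are at most $\Gamma$ times the normal ones, and that the normal covariance bounds may be doubled. Unless P${}={}$NP, the best polynomial-time approximation factor in the weights then has order $\Gamma/\log\Gamma$ for the Kullback--Leibler divergence and order $\Gamma$ for the Hellinger divergence.
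\end{minipage}
\end{center}

\section{Introduction}
A decision that is tuned to one estimated distribution can perform badly when the estimate is wrong. Distributionally robust optimization (DRO) therefore imposes an expectation constraint on a whole set of distributions. Sets described by means and covariances often lead to semidefinite programs; see Delage and Ye \cite{DY}, Popescu \cite{Po} and the survey \cite{KSW}.

A set that contains every possible distribution makes the decision conservative. In robust optimization, Ben-Tal, Boyd and Nemirovski \cite{BBN} dealt with the same difficulty by globalization: each group of parameters has a normal range, and the constraint may be violated by a weighted sum of the distances to these ranges (see also \cite{BBHV}). Related models for distributions were proposed by Ben-Tal, Bertsimas and Brown \cite{BBB} and by Li and Kwon \cite{LK}. Ding, Huang and Wang \cite{DHW} defined the globalized distributionally robust counterpart (GDRC) through a distance between distributions. To obtain computable forms they replaced it with a distance between moments, and they left the Wasserstein and Kullback--Leibler settings for future study. Liu, Chen and Wang \cite{LCW} later treated the Wasserstein distance. Li and Xing \cite{LX} and Li, Bao and Xing \cite{LBX} penalized the distance from the realization to one or several core sets.

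However, the passage from distributions to moments can bring back the conservatism that globalization was meant to remove. To our knowledge it has not been determined when this passage is lossless, or whether another efficient method could lose less. We settle both questions for sums of $\phi$-divergences, convex piecewise linear constraint functions, and the moment sets of Section 2.
\begin{itemize}
\item The moment relaxation is exact on all instances if and only if $\phi(0)<\infty$ and $(\phi(t)-\phi(0))/t$ is convex (Theorems \ref{thm:exact} and \ref{thm:gap}). If this condition fails and the number of penalties is part of the input, checking the GDRC is coNP-hard (Corollary \ref{cor:dich}). In the Cressie--Read family the boundary is Pearson's $\chi^2$.
\item If one rational instance has true value $V$ and relaxed value $U>V$, then for small $\epsilon>0$ it is NP-hard to tell true value above $U-\epsilon$ from true value below $V+\epsilon$, among instances with the same normal ranges and the same total weights (Theorem \ref{thm:hard}).
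\item For divergences of Kullback--Leibler type, zero means and doubled normal covariance bounds, we find the order of the best approximation factor in terms of the ratio between possible and normal covariances (Theorem \ref{thm:factor}).
\end{itemize}

We use two existing lines of work. Sharp lower bounds on a divergence between two univariate distributions with given means and variances were found by Nishiyama and Sason \cite{NS} and Nishiyama \cite{Ni}. Bach \cite{Ba} gave semidefinite bounds for general feature maps, related to Matsumoto's maximal quantum divergence \cite{Ma}. Our moment distance is a bound of this kind for affine features, and is not new in itself. The principle that a semidefinite gap can be turned into hardness is due to Raghavendra \cite{Ra}, who proved it for constraint satisfaction problems by a reduction from Unique Games. We use instead the Smooth Label Cover technique of Guruswami, Raghavendra, Saket and Wu \cite{GRSW} and of Bri\"et, Regev and Saket \cite{BRS}.

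Section 2 states the model and Section 3 its moment relaxation. Section 4 characterizes exactness, Section 5 proves that every gap is hard, and Section 6 gives the approximation factors. Section 7 works out a small example and Section 8 concludes.

\medskip
{\bf Notation}

For a vector $u$ let $\hat u=(1,u^T)^T$, and for a matrix $L$ let $\hat L=\operatorname{diag}(1,L)$. The vector $(1,0,\dots,0)^T$ is denoted by $e$ in every dimension, $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and $[n]=\{1,\dots,n\}$. The support function of a set $\cM$ is $\delta^*(\cdot|\cM)$. The moment matrix of a finite measure $R$ is $M(R)=\int\hat u\hat u^T\,dR$, and $LR$ is the image of $R$ under $L$.

A \emph{generator} is a convex function $\phi:(0,\infty)\to[0,\infty)$ that vanishes at $1$ and only there. Put $\phi(0)=\lim_{t\downarrow0}\phi(t)\in(0,\infty]$. Let $\Phi(a,b)=b\phi(a/b)$, extended to a lower semicontinuous sublinear function on $[0,\infty)^2$. For finite measures $R,R'\ll\lambda$,
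$$D_\phi(R\|R')=\int\Phi\Big(\frac{dR}{d\lambda},\frac{dR'}{d\lambda}\Big)d\lambda .$$
This functional is sublinear in $(R,R')$, and it is jointly weakly lower semicontinuous on probability measures \cite{LV}.

We need the following form of the hardness of Smooth Label Cover.

\begin{lemma}[\cite{GRSW}; see also \cite{BRS}]\label{lem:slc}
For every $\epsilon>0$ there is an integer $d$ such that, for all $\gamma,\delta>0$, there are integers $H,H'$ and a polynomial-time algorithm with the following properties. It maps a 3-CNF formula to a regular graph $(\cV,\cE)$ with a map $\pi_{f,v}:[H]\to[H']$ for each edge $f$ and each endpoint $v$ of $f$. A labeling $\sigma:\cV\to[H]$ satisfies $f=uv$ if $\pi_{f,u}(\sigma(u))=\pi_{f,v}(\sigma(v))$.
\begin{itemize}
\item[(a)] If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies fewer than $\epsilon|\cE|$ edges.
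\item[(b)] Every fiber of every $\pi_{f,v}$ has at most $d$ elements.
\item[(c)] For each $v$ and labels $l\ne l'$, at most a fraction $\gamma$ of the edges $f$ at $v$ have $\pi_{f,v}(l)=\pi_{f,v}(l')$.
\item[(d)] Every set of at least $\delta|\cV|$ vertices spans at least $\delta^2|\cE|/2$ edges.
\end{itemize}
\end{lemma}

\section{Globalized distributionally robust counterpart with several penalties}
A \emph{moment set} is a compact convex set $\cM\subset\{M\succeq0:e^TMe=1\}$ that contains a positive definite matrix and is closed downward:
\begin{equation}\label{down}
M\in\cM,\quad 0\preceq M'\preceq M,\quad e^TM'e=1\quad\Longrightarrow\quad M'\in\cM .
\end{equation}
Condition \eqref{down} says that the covariance may be decreased while the mean is kept. Write $\cP(\cM)=\{P:M(P)\in\cM\}$. Examples are a known mean with an upper bound on the covariance, and the sets of \cite{DY} with unrestricted support. Convexity refers here to noncentral moments, so the product sets of means and covariances in \cite{DHW} are not always of this form.

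Let $x$ be the decision, let $\xi\in\R^k$ be random, and let
$$g(x,\xi)=\max_{i\in[m]}g_i(x,\xi),\qquad g_i(x,\xi)=\hat\xi^TG_i(x)\hat\xi ,$$
where each $g_i$ is affine in $x$ and affine in $\xi$. Thus $G_i(x)$ is symmetric with zero lower right $k\times k$ block. The possible distributions form the outer set $\cP=\cP(\cM)$. For $j\in[n]$ we are given a weight $\eta_j>0$, a surjective linear map $L_j:\R^k\to\R^{k_j}$, and a normal range $\cP_j=\cP(\cM_j)$ for the law of $L_j\xi$. The GDRC is
\begin{equation}\label{gdrc}
E_P[g(x,\xi)]\le\sum_{j=1}^n\eta_j\,d_j(L_jP),\quad\forall P\in\cP,\qquad\text{where }\ d_j(R)=\inf_{R'\in\cP_j}D_\phi(R\|R').
\end{equation}
For $n=1$ and $L_1$ the identity, this has the form of counterpart (2.1) in \cite{DHW}. For $n>1$ it is the distributional version of the weighted sum in \cite{BBN}. The vectors $L_j\xi$ may be the returns of sectors or benchmark portfolios, or the quantities seen by different data sources.

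For fixed $x$ we call $I=(g,\cM,(\eta_j,L_j,\cM_j)_{j\in[n]})$ an \emph{instance} and drop $x$ from the notation. Then \eqref{gdrc} says that
$$V(I)=\sup_{P\in\cP}\Big\{E_P[g]-\sum_{j}\eta_jd_j(L_jP)\Big\}$$
is at most $0$. An instance is \emph{rational} if the $G_i$, $\eta_j$ and $L_j$ are rational, and each moment set is given by rational linear matrix inequalities and has an affine hull defined by rational equations. Complexity statements concern rational instances, with $\phi$ fixed.

\begin{lemma}\label{lem:cpt}
The set $\cP(\cM)$ is convex and weakly compact, and $P\mapsto E_P[g]$ is weakly continuous on it. Each $d_j$ is convex and weakly lower semicontinuous.
\end{lemma}
\begin{proof}
Bounded second moments give tightness, and they make functions of linear growth uniformly integrable. Along a weakly convergent sequence with convergent moment matrices, the moment matrix of the limit is at most the limit matrix, by Fatou's lemma. So the limit lies in $\cP(\cM)$ by \eqref{down}. The claims on $d_j$ follow from the same properties of $D_\phi$, because $\cP_j$ is convex and compact.
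\end{proof}

\section{GDRC with a distance function between moments}
For $M,N\succeq0$ define
$$h_\phi(M,N)=\inf\Big\{\int\Phi(s,1-s)\,e^TX(ds)e\ :\ \int s\,X(ds)=M,\ \int(1-s)X(ds)=N\Big\},$$
where $X$ ranges over finite measures on $[0,1]$ with positive semidefinite values. Given $R$ and $R'$, let $\lambda=R+R'$. The image of $\hat u\hat u^T\lambda(du)$ under $dR/d\lambda$ is such a measure, and hence
\begin{equation}\label{hD}
h_\phi(M(R),M(R'))\le D_\phi(R\|R').
\end{equation}
The \emph{moment relaxation} uses this distance on each piece of $g$:
\begin{equation}\label{U}
U(I)=\sup\Big\{\sum_i\langle G_i,M_i\rangle-\sum_{j,i}\eta_jh_\phi(\hat L_jM_i\hat L_j^T,N_{ji})\ :\ M_i,N_{ji}\succeq0,\ \sum_iM_i\in\cM,\ \sum_iN_{ji}\in\cM_j\Big\}.
\end{equation}
It is convex in $x$. For $m=n=1$, the condition $U(I)\le0$ is a moment-based counterpart in the sense of (2.2) in \cite{DHW}. For an integer $K$, let $U_K(I)$ be the value of the semidefinite program
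\begin{equation}\label{UK}
\begin{aligned}
\max\quad&\sum_i\langle G_i,M_i\rangle-\sum_{j,i,a,b}\eta_j\Phi(a,b)\,e^TX_{ji}^{ab}e\\
\text{s.t.}\quad&\sum_{a,b}aX_{ji}^{ab}=\hat L_jM_i\hat L_j^T,\qquad\sum_{i,a,b}bX_{ji}^{ab}\in\cM_j,\qquad\sum_iM_i\in\cM,\qquad M_i,X_{ji}^{ab}\succeq0,
\end{aligned}
\end{equation}
where $a,b\in[K+1]$.

Call an integer $\Lambda\ge1$ a \emph{condition number} of $I$ if there are $\bar M\in\cM$ and $\bar N_j\in\cM_j$ such that every $Y\in\hat L_j\cM\hat L_j^T\cup\cM_j$ satisfies $Y\preceq\Lambda\hat L_j\bar M\hat L_j^T$ and $Y\preceq\Lambda\bar N_j$, for all $j$. Every instance has one. Put
$$C_\Lambda=\max_{1\le a,b\le2\Lambda}\Phi(a,b),\qquad\|g\|=\max\Big\{\Big|\sum_i\langle G_i,M_i\rangle\Big|:M_i\succeq0,\ \sum_iM_i\in\cM\Big\}.$$

\begin{thm}\label{thm:relax}
For every generator and every instance, $V(I)\le U(I)$. If $\Lambda$ is a condition number and $K\ge8m\Lambda$, then
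$$U_K(I)\le U(I)\le U_K(I)+\frac{16m\Lambda}{K}\Big(\|g\|+C_\Lambda\sum_j\eta_j\Big).$$
\end{thm}

\begin{proof}
Let $P\in\cP$ and $R_j'\in\cP_j$. Split $P=\sum_iP_i$ so that $g=g_i$ holds $P_i$-almost everywhere. For fixed $j$, choose densities $\rho_i\ge0$ of $L_jP_i$ with respect to $L_jP$ that sum to $1$ everywhere. By homogeneity of $\Phi$,
$$\sum_iD_\phi(L_jP_i\|\rho_iR_j')=D_\phi(L_jP\|R_j').$$
Taking $M_i=M(P_i)$ and $N_{ji}=M(\rho_iR_j')$ and using \eqref{hD} gives $V\le U$. Placing the mass $(a+b)X_{ji}^{ab}$ at the point $a/(a+b)$ gives $U_K\le U$.

For the last inequality, take a feasible point of \eqref{U} and measures $X_{ji}$ of finite cost in the definition of $h_\phi$. Let $\epsilon=8m\Lambda/K$, $a(s)=\lceil Ks\rceil+1$ and $b(s)=\lceil K(1-s)\rceil+1$. Both $a(s)-Ks$ and $b(s)-K(1-s)$ lie in $[1,2]$, so sublinearity gives
\begin{equation}\label{round}
\Phi(a(s),b(s))\le K\Phi(s,1-s)+C_\Lambda .
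\end{equation}
Set $X_{ji}^{ab}=\frac{1-\epsilon}{K}X_{ji}(\{s:a(s)=a,\ b(s)=b\})$. Replace $M_i$ by $M_i'=(1-\epsilon)M_i+\frac\epsilon m\bar M$ and $N_{ji}$ by $N_{ji}'=(1-\epsilon)N_{ji}+\frac\epsilon m\bar N_j$. Consider the residuals
$$Y=\hat L_jM_i'\hat L_j^T-\sum_{a,b}aX_{ji}^{ab},\qquad Y'=N_{ji}'-\sum_{a,b}bX_{ji}^{ab}.$$
The total mass of $X_{ji}$ is $\hat L_jM_i\hat L_j^T+N_{ji}$. It is at most $2\Lambda\hat L_j\bar M\hat L_j^T$ and at most $2\Lambda\bar N_j$. Since $4\Lambda/K=\epsilon/(2m)$, we get
$$\tfrac{\epsilon}{2m}\hat L_j\bar M\hat L_j^T\preceq Y\preceq\tfrac\epsilon m\hat L_j\bar M\hat L_j^T,\qquad\tfrac{\epsilon}{2m}\bar N_j\preceq Y'\preceq\tfrac\epsilon m\bar N_j .$$
Hence, with $q=2\Lambda$, the matrices
\begin{equation}\label{split}
X_1=\frac{qY-Y'}{q^2-1},\qquad X_2=\frac{qY'-Y}{q^2-1}
\end{equation}
are positive semidefinite, and $qX_1+X_2=Y$, $X_1+qX_2=Y'$. Adding $X_1$ to $X_{ji}^{q1}$ and $X_2$ to $X_{ji}^{1q}$ gives a feasible point of \eqref{UK}.

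The loss term has changed by at most $2\epsilon\|g\|$. For each $j$, the rounding \eqref{round} adds at most $2C_\Lambda/K\le\epsilon C_\Lambda$ to the unweighted cost. The residuals add at most $\epsilon C_\Lambda$, because $e^T(X_1+X_2)e\le\epsilon/m$. This proves the bound.
\end{proof}

Thus, when $\Lambda$, $\|g\|$ and $\sum_j\eta_j$ are bounded, a semidefinite program of size polynomial in the input and in $1/\epsilon$ gives $U$ to within $\epsilon$. The next lemma shows what the relaxation allows. Each penalty may see its own distribution, provided that these distributions have the same moments on each piece.

\begin{lemma}\label{lem:real}
Let $\alpha<U(I)$. There are finitely supported measures $Q_{ji}$ on $\R^k$ such that $M_i=M(Q_{ji})\succ0$ does not depend on $j$, $\sum_iM_i\in\cM$, and the distributions $Q_j=\sum_iQ_{ji}$ satisfy
\begin{equation}\label{pseudo}
\sum_i\langle G_i,M_i\rangle-\sum_j\eta_jd_j(L_jQ_j)>\alpha .
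\end{equation}
If $I$ is rational, the atoms and weights can be taken rational.
\end{lemma}

\begin{proof}
Call a feasible point of \eqref{UK} strict if all its matrices are positive definite and the sums lie in the relative interiors of $\cM$ and $\cM_j$. Strict points exist for large $K$. Indeed, take relative interior points $M$ and $N_j$, which are positive definite, and divide each equally among the $m$ pieces. Let every $X_{ji}^{ab}$ be a small multiple of the identity, and absorb the residuals by \eqref{split} with $q=K$. The strict points are then dense in the feasible set. So for large $K$, Theorem \ref{thm:relax} gives a strict point with objective value above $\alpha$. If $I$ is rational, the strict points form a relatively open subset of a rational affine space, and we choose a rational one.

The convex cone generated by the matrices $\hat u\hat u^T$ with rational $u$ is dense in the positive semidefinite cone, so it contains the interior of that cone. Thus every $X\succ0$ is the moment matrix of a finitely supported measure with rational atoms. If $X$ is rational, the weights solve a rational linear system and can be taken rational.

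Choose such measures $\lambda_{ji}^{ab}$ for the $X_{ji}^{ab}$, and put $R_{ji}=\sum_{a,b}a\lambda_{ji}^{ab}$ and $R_j'=\sum_{i,a,b}b\lambda_{ji}^{ab}$. Then $R_j'\in\cP_j$, and by sublinearity
$$d_j\Big(\sum_iR_{ji}\Big)\le\sum_{i,a,b}\Phi(a,b)\,e^TX_{ji}^{ab}e .$$

It remains to extend $R_{ji}$ to $\R^k$, which we do as in the projection theorem of \cite{Po}. Take linear coordinates $\xi=(u,u')$ with $u=L_j\xi$. Write $M_i$ in blocks $M_{11},M_{12},M_{21},M_{22}$ according to $(\hat u,u')$, so that $M_{11}=M(R_{ji})$. Let $u$ follow $R_{ji}$ and put $u'=M_{21}M_{11}^{-1}\hat u+z$. Here $z$ is independent of $u$ and finitely supported, with mean zero and covariance $(M_{22}-M_{21}M_{11}^{-1}M_{12})/e^TM_ie$. The resulting measure $Q_{ji}$ has $M(Q_{ji})=M_i$ and $L_jQ_{ji}=R_{ji}$. All these choices can be made rational when $I$ is rational.
\end{proof}

\begin{cor}
If $n=1$, then $V(I)=U(I)$ for every generator.
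\end{cor}
\begin{proof}
Take $P=Q_1$ in Lemma \ref{lem:real}, and note that $E_P[g]\ge\sum_i\langle G_i,M_i\rangle$.
\end{proof}

\section{GDRC with a generator of convex chord slope}
With several penalties, the distributions $Q_j$ in Lemma \ref{lem:real} need not agree. Whether this matters is decided by the condition
$$\text{(C)}\qquad\phi(0)<\infty,\quad\text{and}\quad\omega(t)=\frac{\phi(t)-\phi(0)}{t}\ \text{ is convex on }(0,\infty).$$
Write $\omega^*(\kappa)=\sup_{t>0}\{\kappa t-\omega(t)\}$.

\begin{thm}\label{thm:exact}
If {\rm(C)} holds, then $V(I)=U(I)$ for every instance. Moreover, $x$ satisfies GDRC \eqref{gdrc} if and only if the convex system
\begin{equation}\label{system}
\left\{
\begin{aligned}
&\delta^*(A|\cM)+\sum_j\eta_j\big(\delta^*(B_j|\cM_j)-\phi(0)\big)\le0,\\
&A+\sum_j\eta_j\big(\hat L_j^Tz_{ji}e^T+ez_{ji}^T\hat L_j-\pi_{ji}ee^T\big)\succeq G_i(x),&&i\in[m],\\
&\begin{pmatrix}B_j&z_{ji}\\ z_{ji}^T&\kappa_{ji}\end{pmatrix}\succeq0,\qquad\omega^*(\kappa_{ji})\le\pi_{ji},&&i\in[m],\ j\in[n],
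\end{aligned}
\right.
\end{equation}
has a solution in symmetric matrices $A,B_j$, vectors $z_{ji}$ and scalars $\kappa_{ji},\pi_{ji}$.
\end{thm}

\begin{proof}
The function $\omega$ is convex, nondecreasing and not constant. So it is bounded below and grows at least linearly, and $\Phi(1,0)=\infty$. Let $\Omega(\tau,p)$ be the closure of $p\,\omega(\tau/p)$ on $[0,\infty)^2$; note that $\Omega(\tau,0)\ge0$. Let $V_0$ be the value of the convex program
\begin{equation}\label{V0}
\begin{aligned}
\sup\quad&\sum_i\langle G_i,M_i\rangle-\sum_j\eta_j\Big(\phi(0)+\sum_i\Omega(\tau_{ji},e^TM_ie)\Big)\\
\text{s.t.}\quad&M_i\succeq0,\qquad\sum_iM_i\in\cM,\qquad\sum_iN_{ji}\in\cM_j,\qquad
\begin{pmatrix}N_{ji}&\hat L_jM_ie\\ e^TM_i\hat L_j^T&\tau_{ji}\end{pmatrix}\succeq0 .
\end{aligned}
\end{equation}
We show that $U\le V_0\le V$. Write $p_i=e^TM_ie$.

Take a feasible point of \eqref{U}. Let $X$ be a measure of finite cost in the definition of $h_\phi(\hat L_jM_i\hat L_j^T,N_{ji})$, and let $\lambda=e^TXe$. Then $\lambda(\{1\})=0$, so $X(\{1\})e=0$. For $0<s<1$,
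$$\Phi(s,1-s)=(1-s)\phi(0)+s\,\omega\Big(\frac{s}{1-s}\Big).$$
Hence $\tau_{ji}=\int s^2(1-s)^{-1}d\lambda$ is finite. Since $\int s\,d\lambda=p_i$, Jensen's inequality shows that the cost of $X$ is at least $\phi(0)e^TN_{ji}e+\Omega(\tau_{ji},p_i)$. By the Cauchy--Schwarz inequality, for every $z$,
$$(z^T\hat L_jM_ie)^2=\Big(\int s\,z^TX(ds)e\Big)^2\le\tau_{ji}\,z^TN_{ji}z .$$
This is the last constraint of \eqref{V0}. As $\sum_ie^TN_{ji}e=1$, we obtain $U\le V_0$.

Now take a feasible point of \eqref{V0}. We place one atom at the barycenter of each piece, a standard device in DRO \cite{KSW}. Ignore the indices with $p_i=0$, which make no positive contribution to the objective. For the others write $M_ie=p_i\hat\xi_i$, and let $P=\sum_ip_i\delta_{\xi_i}$. Then $M(P)\preceq\sum_iM_i$, so $P\in\cP$. Also $E_P[g]\ge\sum_i\langle G_i,M_i\rangle$.

For fixed $j$ let $R^0=\sum_i(p_i^2/\tau_{ji})\delta_{L_j\xi_i}$. By Schur's complement, $\Delta=\sum_iN_{ji}-M(R^0)\succeq0$. If $e^T\Delta e>0$, add to $R^0$ the single atom whose moment matrix is $\Delta ee^T\Delta/e^T\Delta e\preceq\Delta$. In either case we obtain a probability measure, which lies in $\cP_j$ by \eqref{down}. Therefore
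$$d_j(L_jP)\le\sum_i\Phi(p_i,p_i^2/\tau_{ji})+\phi(0)\,e^T\Delta e=\phi(0)+\sum_ip_i\,\omega(\tau_{ji}/p_i).$$
So $V_0\le V$, and $V=V_0=U$ by Theorem \ref{thm:relax}.

Finally we dualize \eqref{V0}. Introduce $M\in\cM$ and $N_j\in\cM_j$ for the two sums, $y_{ji}$ for the off-diagonal block, and $(\tau'_{ji},p_{ji})$ for the arguments of $\Omega$. The Lagrangian of the linking equations is the objective plus
\begin{multline*}
\Big\langle A,M-\sum_iM_i\Big\rangle+\sum_j\eta_j\Big\langle B_j,N_j-\sum_iN_{ji}\Big\rangle\\
+\sum_{j,i}\eta_j\Big(2z_{ji}^T(y_{ji}-\hat L_jM_ie)+\kappa_{ji}(\tau_{ji}'-\tau_{ji})+\pi_{ji}(e^TM_ie-p_{ji})\Big).
\end{multline*}
Its supremum is finite exactly when the last two lines of \eqref{system} hold, and it then equals the left side of the first line. There is a feasible point in the relative interior of the domain: take relative interior points $M$ and $N_j$, put $M_i=M/m$ and $N_{ji}=N_j/m$, and take $\tau_{ji}$ large. The value $V_0$ is finite, so by \cite[Theorem 28.2]{Ro} the dual minimum is attained and equals $V_0$.
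\end{proof}

\begin{example}\label{ex:cr}
For Pearson's $\chi^2$ we have $\phi(t)=(t-1)^2$ and $\omega(t)=t-2$. One may take $\kappa_{ji}=1$ and $\pi_{ji}=2$ in \eqref{system}, and \eqref{V0} is a semidefinite program. The Cressie--Read generator $(t^p-pt+p-1)/(p(p-1))$ satisfies (C) exactly when $p\ge2$. The Kullback--Leibler generator $t\log t-t+1$ has $\omega(t)=\log t-1$ and violates (C). So do the Hellinger, Burg and total variation generators.
\end{example}

Condition (C) is also necessary, already for two scalar penalties.

\begin{thm}\label{thm:gap}
If {\rm(C)} fails, there is a rational instance with $V(I)<U(I)$. It can be chosen with $\xi=(s,y)\in\R^2$, a function $g$ of $s$ alone with five pieces, two maps $L_\pm\xi=s\pm y$ of weight $1/2$, and a common normal range given by mean zero and a bound on the variance.
\end{thm}

\begin{proof}
\emph{Step 1: a nonconvex function.} For $t_0\in(0,1)$ let $t\mapsto\rho t-c$ be a supporting line of $\phi$ at $t_0$. Since $\rho<0$, we have $\phi(t_0)\le-c\le\phi(0)$, so $c\to-\phi(0)$ as $t_0\downarrow0$. The closed convex function $\psi(r)=\Phi(1,r)+cr$ on $[0,\infty)$ is minimized at $r_0=1/t_0>1$. Put
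$$\theta(u)=\min_{r\ge0}\{\psi(r)+ru^2\}.$$
Choose minimizers $r(u)=r(-u)\in[0,r_0]$ with $r(0)=r_0$. The function $\theta$ is even, continuous and nondecreasing in $|u|$, and $\theta(u)\le\theta(0)+r_0u^2$.

For $t>t_0$, the function $\psi$ has a nonpositive subgradient $-u^2$ at $1/t$, and $1/t$ is a minimizer for this $u$. Hence
$$\frac{\phi(t)+c}{t}=\psi(1/t)=\sup_u\{\theta(u)-u^2/t\},\qquad t>t_0 .$$
Suppose that $\theta$ is convex. It is then a supremum of affine functions $a+bu$, so the right side is a supremum of the functions $a+b^2t/4$ and is convex in $t$. If this happens for every $t_0$, let $t_0\downarrow0$. When $\phi(0)=\infty$, division by $|c|$ would make $-1/t$ convex. When $\phi(0)<\infty$, the limit shows that $\omega$ is convex. As (C) fails, we can therefore fix $t_0$ such that $\theta$ is not convex.

\emph{Step 2: five points.} Fix $\lambda>0$ so small that $f(u)=\theta(u)+\lambda u^2$ is not convex, and let $\bar f$ be its convex envelope. The horizontal supporting line of $f$ touches only at $0$. Since $f$ is continuous, even, superlinear and not convex, some supporting line of positive slope touches at more than one point. Let $u_1<u_2$ be its extreme contact points. Evenness and the bound $f(u)\le f(0)+(r_0+\lambda)u^2$ give $u_1>0$. Also $r(u_1)>0$, for otherwise $\theta$ would be constant and $f$ strictly convex on $[u_1,\infty)$.

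Comparison with $r=1/2$ shows that $r(u)<1$ for large $u$. Take a large slope at which the conjugate $f^*$ is differentiable. The supporting line with this slope touches $f$ at a single point $u_3>u_2$, and $r(u_3)<1$.

Fix $p_1>0$ so small that for every $\bar r\in[0,r_0]$ there are $p_0,p_3>0$ with
\begin{equation}\label{balance}
p_0+p_1+p_3=1,\qquad p_0r_0+p_1\bar r+p_3r(u_3)=1 .
\end{equation}
Fix $\tau>0$ with $\tau^2<p_1\tau(u_2-u_1-\tau)$, and put $s_1=u_1+\tau$. Let $g$ be the maximum of supporting lines of the strictly convex function $s^2+\bar f(s)$ at the five points $0,\pm s_1,\pm u_3$. For all $s$ and $y$,
\begin{equation}\label{pointwise}
g(s)\le s^2+\bar f(s)\le s^2+\tfrac12\big(f(s+y)+f(s-y)\big).
\end{equation}
If both inequalities are tight, then $s$ is one of the five points, and $s+y$ and $s-y$ are contact points of the corresponding supporting line of $f$. In all five cases this forces $|y|\le\tau$.

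\emph{Step 3: the instance and its relaxed value.} Let $\nu$ be the law on $\{u_1,u_2\}$ with mean $s_1$, and use \eqref{balance} with $\bar r=E_\nu[r(u)]$. Define a random pair $(s,u)$ as follows. It is $(0,0)$ with probability $p_0$, it is $(s_1,u)$ with $u\sim\nu$ with probability $p_1$, and it is $(u_3,u_3)$ with probability $p_3$. Then multiply it by an independent uniform sign. Put $y=u-s$ and
$$\sigma_s^2=E[s^2],\qquad\sigma_y^2=E[y^2]=p_1\tau(u_2-u_1-\tau)>\tau^2,\qquad\sigma^2=E[r(u)u^2]>0 .$$
Let $\cP$ consist of the laws with mean zero, $E[s^2]\le\sigma_s^2$ and $E[y^2]\le\sigma_y^2$. Let the normal range consist of the laws with mean zero and variance at most $\sigma^2$.

Let $M_i$ be the moment matrix of $(s,y)$ on the event that $s$ takes its $i$-th value, and let $Q_i$ be the law of $u$ restricted to this event. Since $E[y|s]=0$, both $\hat L_+M_i\hat L_+^T$ and $\hat L_-M_i\hat L_-^T$ equal $M(Q_i)$. By \eqref{balance} and symmetry, $\sum_irQ_i$ is a probability measure in the normal range. Moreover,
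$$\sum_iD_\phi(Q_i\|rQ_i)=E[\Phi(1,r(u))]=E[\theta(u)]-\sigma^2-c .$$
We also have $E[g(s)]=\sigma_s^2+E[f(u)]$ and $E[u^2]=\sigma_s^2+\sigma_y^2$. By \eqref{hD},
$$U(I)\ge U_0:=(1+\lambda)\sigma_s^2+\lambda\sigma_y^2+\sigma^2+c .$$

\emph{Step 4: the true value.} The definition of $\theta$ and the inequality $c\ge-\phi(0)$ give $\Phi(a,b)\ge a\theta(u)-b(u^2+c)$ for all $a,b\ge0$. Thus $d_\pm(R)\ge E_R[\theta]-\sigma^2-c$. By \eqref{pointwise}, the objective at any $P\in\cP$ is at most
$$(1+\lambda)E_P[s^2]+\lambda E_P[y^2]+\sigma^2+c\le U_0 .$$
Equality throughout would require both $E_P[y^2]=\sigma_y^2$ and $|y|\le\tau$ almost surely, which is impossible. The supremum is attained by Lemma \ref{lem:cpt}, so $V(I)<U_0$.

To make the instance rational, increase the three variance bounds slightly to rational numbers. This does not decrease $U$. It keeps $V<U_0$, since otherwise weak limits of the optimal distributions would give a value of at least $U_0$ for the original bounds. Then perturb the coefficients of $g$ to rationals. Because the moments are bounded, this changes $U$ and $V$ arbitrarily little.
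\end{proof}

\section{GDRC with a general generator: every gap is hard}
One might hope to close the gap of Theorem \ref{thm:gap} by a better polynomial-time method, for example one that uses higher moments. We show that this fails in the worst case.

A \emph{lifting} of an instance $I$ consists of a subspace $\mathcal W$ of a Euclidean space, a number $r>0$, a finite set $\cA$, and linear maps $Z_{ja}:\mathcal W\to\R^k$ for $j\in[n]$ and $a\in\cA$. For $(\zeta,w)\in\R^k\times\mathcal W$ put
$$T_{ja}(\zeta,w)=\zeta+Z_{ja}w,\qquad\bar T=\frac1{|\cA|}\sum_aT_{1a}.$$
The \emph{lifted instance} $\tilde I$ lives on $\R^k\times\mathcal W$. Its constraint function is $g\circ\bar T$. Its penalties are $(\eta_j/|\cA|,L_jT_{ja},\cM_j)$ for all $j$ and $a$. Its outer set is
$$\tilde\cP=\{P:\ T_{ja}P\in\cP\text{ for all }j,a,\ \ E_P\|w\|_2^2\le r\}.$$
This is again an instance, and it is rational if $I$ and the lifting are. To see this, let $\zeta$ have a moment matrix in the relative interior of $\cM$, and let $w$ be independent with mean zero and a small nonsingular covariance. By \eqref{down}, the affine hull of $\cM$ contains all covariance directions. So the joint moment matrix is positive definite and all its images lie in the relative interior of $\cM$.

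Lifting keeps the number of pieces, the normal ranges and the total weight on each normal range. It does not increase $\|g\|$. It keeps every condition number, as one sees by taking $w=0$. Hence the error bound of Theorem \ref{thm:relax} holds uniformly over all lifts of $I$.

\begin{thm}\label{thm:hard}
Fix a generator and a rational instance $I$. Let $I'$ be $I$ itself, or any instance obtained from $I$ by changing the weights and the normal ranges. Fix $\alpha<U(I)$ and $\beta>V(I')$. There is a polynomial-time algorithm that maps each 3-CNF formula to a rational lifting such that
\begin{itemize}
\item[(a)] if the formula is satisfiable, then $V(\tilde I)>\alpha$;
\item[(b)] if it is unsatisfiable, then $V(\tilde I')<\beta$.
\end{itemize}
\end{thm}

We first restate Lemma \ref{lem:slc} in linear terms. The decoding argument is that of \cite{GRSW,BRS}, and we include it for completeness.

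\begin{lemma}\label{lem:sub}
For every $\delta\in(0,1)$ there are an integer $H$ and a polynomial-time algorithm that maps a 3-CNF formula to a finite set $\cV$ and a rational subspace $\mathcal B\subset(\R^H)^{\cV}$ with the following properties. If the formula is satisfiable, then $\mathcal B$ contains a vector $w^*$ all of whose components $w^*_v$ are standard basis vectors. If it is not, then for every $w\in\mathcal B$ fewer than $\delta|\cV|$ indices $v$ satisfy both $\|w_v\|_\infty\ge\delta$ and $\|w_v\|_2\le1/\delta$.
\end{lemma}

\begin{proof}
Use Lemma \ref{lem:slc} with $\epsilon=\delta^{10}/64$. This fixes $d$. Put $q=16d^2/\delta^4$ and $\gamma=\delta^2/(4q^2)$. Define $\mathcal B$ by the equations
$$\sum_{l:\,\pi_{f,u}(l)=l'}w_u(l)=\sum_{l:\,\pi_{f,v}(l)=l'}w_v(l),\qquad f=uv\in\cE,\ l'\in[H'].$$
A labeling that satisfies all edges gives $w^*$.

Conversely, let $w\in\mathcal B$, and suppose that the set $\cV_0$ of indices with the two properties has at least $\delta|\cV|$ elements. For $v\in\cV_0$ let
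$$S_v=\{l:|w_v(l)|\ge\delta/(4d)\},\qquad S_v'=\{l:|w_v(l)|\ge\delta/2\}.$$
Then $|S_v|\le q$ and $1\le|S_v'|\le4/\delta^4$. By (c), at most $q^2\gamma|\cE|$ edges $f$ have an endpoint $v\in\cV_0$ at which $\pi_{f,v}$ is not injective on $S_v$. By (d), at least $\delta^2|\cE|/4$ other edges lie inside $\cV_0$.

Let $f=uv$ be one of these, and take $l$ with $|w_u(l)|\ge\delta$. The other labels in its fiber lie outside $S_u$, so the fiber sum has absolute value at least $3\delta/4$. The same holds for the matching fiber at $v$. That fiber contains at most one label of $S_v$, and its other labels contribute at most $\delta/4$. So it contains a label of $S_v'$. Independent uniform labels from the sets $S'_v$ therefore satisfy $f$ with probability at least $\delta^8/16$. Hence some labeling satisfies at least $\epsilon|\cE|$ edges, and the formula is satisfiable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
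\emph{Construction.} Take rational measures $Q_{ji}$ from Lemma \ref{lem:real}, and let $S$ be a common denominator of their weights. The mass of $Q_{ji}$ does not depend on $j$. So there are a partition $C_1,\dots,C_m$ of $[S]$ and rational points $z_{jc}\in\R^k$ with
$$Q_{ji}=\frac1S\sum_{c\in C_i}\delta_{z_{jc}} .$$
Let $\mathfrak S$ be the group of permutations of $[S]$ that preserve each $C_i$. We use the following fact.
\begin{equation}\label{match}
\text{For uniform $\varpi\in\mathfrak S$, the first and second moments of $(z_{j,\varpi(c)})_{c\in[S]}$ do not depend on $j$.}
\end{equation}
Indeed, different blocks are independent. Within $C_i$ these moments are determined by $t=\sum_{c\in C_i}z_{jc}$ and $Y=\sum_{c\in C_i}z_{jc}z_{jc}^T$; for two distinct indices the mixed moment is $(tt^T-Y)/(|C_i|(|C_i|-1))$. Both $t$ and $Y$ are blocks of $SM_i$.

Apply Lemma \ref{lem:sub} with a constant $\delta$ to be chosen below. Let $\mathcal W=\mathcal B^S$, with elements $w=(w^c)_{c\in[S]}$. Let $r=|\cV|$ and $\cA=\cV\times\mathfrak S^H$. For $a=(v,\varpi_1,\dots,\varpi_H)$ put
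$$Z_{ja}w=\sum_{l=1}^H\sum_{c=1}^Sw_v^c(l)\,z_{j,\varpi_l(c)} .$$
Since $S$ and $H$ are constants, the construction takes polynomial time.

\emph{Proof of (a).} Let $w^*_v$ be the basis vector with index $\sigma(v)$. Let $X_c=(0,w)$, where $w^c=w^*$ and the other components of $w$ vanish. Let $P$ be uniform on $X_1,\dots,X_S$. Then
$$T_{ja}X_c=z_{j,\varpi_{\sigma(v)}(c)} .$$
As $\varpi_{\sigma(v)}$ is a permutation, $T_{ja}P=Q_j$ for every $a$. Also $\|w\|_2^2=|\cV|$, so $P\in\tilde\cP$. For $c\in C_i$, the point $\bar TX_c$ is the barycenter of $Q_{1i}$. Since $g\ge g_i$ and $g_i$ is affine, $E_P[g\circ\bar T]\ge\sum_i\langle G_i,M_i\rangle$. Now \eqref{pseudo} gives $V(\tilde I)>\alpha$.

\emph{Proof of (b).} Write $\eta_j'$ and $d_j'$ for the weights and distances of $I'$. Let $P\in\tilde\cP$, and put
$$R_j=\frac1{|\cA|}\sum_aT_{ja}P\in\cP .$$
Because $g$ and the $d_j'$ are convex, the objective of $\tilde I'$ at $P$ is at most
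\begin{equation}\label{avg}
E_{R_1}[g]-\sum_j\eta_j'd_j'(L_jR_j).
\end{equation}
We claim that for every smooth compactly supported $F:\R^k\to\R$,
\begin{equation}\label{close}
|E_{R_j}[F]-E_{R_1}[F]|\le C_F\,\delta,\qquad j\in[n],
\end{equation}
where $C_F$ depends only on $F$, $S$ and the points $z_{jc}$.

Fix $(\zeta,w)$ and $v$, and write $w_v=(w_v^c(l))_{c,l}$. For independent uniform $\varpi_1,\dots,\varpi_H$ we have $T_{ja}(\zeta,w)=\zeta+\sum_lY_{jl}$, where the vectors $Y_{jl}=\sum_cw_v^c(l)z_{j,\varpi_l(c)}$ are independent over $l$. By \eqref{match}, $Y_{jl}$ and $Y_{1l}$ have the same first and second moments. Following Lindeberg, replace $Y_{jl}$ by $Y_{1l}$ one index at a time, and expand $F$ to second order in the replaced summand. The terms of order at most two cancel in expectation, so
$$\big|E_\varpi F(T_{ja}(\zeta,w))-E_\varpi F(T_{1a}(\zeta,w))\big|\le C_F'\sum_{c,l}|w_v^c(l)|^3\le C_F'\|w_v\|_\infty\|w_v\|_2^2 ,$$
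with $C_F'$ independent of $H$ and $\delta$.

Now draw $(\zeta,w)$ from $P$ and, independently, $v$ uniformly from $\cV$. Then $E\|w_v\|_2^2\le1$. So the event $\|w_v\|_\infty<\delta$ contributes at most $C_F'\delta$. Its complement has probability at most $\delta^2+S\delta$: the event $\|w_v\|_2>1/\delta$ is bounded by Markov's inequality, and the remainder by Lemma \ref{lem:sub} applied to each $w^c$. As $F$ is bounded, \eqref{close} follows.

Fix $\beta'$ with $V(I')<\beta'<\beta$. There is a $\delta>0$ such that \eqref{avg} is at most $\beta'$ for all $R_1,\dots,R_n\in\cP$ that satisfy \eqref{close}. Otherwise take counterexamples with $\delta\to0$. By Lemma \ref{lem:cpt} and \eqref{close}, along a subsequence all $n$ distributions converge weakly to a single $R\in\cP$. Semicontinuity then gives $V(I')\ge\beta'$, a contradiction. This $\delta$ does not depend on the formula, and with it $V(\tilde I')\le\beta'<\beta$.
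\end{proof}

\begin{cor}\label{cor:opt}
Assume {\rm P}${}\ne{}${\rm NP}. Let $W$ be a polynomial-time computable function with $W\ge V$ on rational instances. For every rational $I$, every $\alpha<U(I)$ and every $\beta>V(I)$, some lift of $I$ has $V(\tilde I)<\beta$ and $W(\tilde I)>\alpha$.
\end{cor}
\begin{proof}
Otherwise, for the lifts of Theorem \ref{thm:hard} with $I'=I$, the test $W(\tilde I)>\alpha$ would decide satisfiability.
\end{proof}

In words, whatever conservatism the moment relaxation shows on one instance, every efficient safe method shows on a lift of that instance.

\begin{cor}\label{cor:dich}
For every generator $\phi$ the following dichotomy holds. If {\rm(C)} holds, GDRC \eqref{gdrc} is equivalent to the convex system \eqref{system}, which has polynomial size. If {\rm(C)} fails, there is an $\epsilon>0$ such that it is NP-hard to distinguish $V(I)>\epsilon$ from $V(I)<-\epsilon$, so checking \eqref{gdrc} at a given $x$ is coNP-hard. The hardness holds even when $g$ is a five-piece function of one linear form, $\sum_j\eta_j=1$, all $L_j\xi$ are scalar, and they share one fixed mean--variance set as normal range.
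\end{cor}
\begin{proof}
The first part is Theorem \ref{thm:exact}. For the second, apply Theorem \ref{thm:hard} to the instance of Theorem \ref{thm:gap}, with rational numbers $V(I)<\beta<\alpha<U(I)$, and subtract $(\alpha+\beta)/2$ from $g$.
\end{proof}

\section{GDRC with Kullback--Leibler type divergences under a bounded covariance ratio}
We now measure the unavoidable loss in terms of how much larger the outer set is than the normal ranges. For $\Gamma>1$, let $\mathcal I_\Gamma$ be the class of instances in which all members of the $\cP_j$ have mean zero and
$$(\Gamma^{-1/2}L_j)P\in\cP_j\qquad\text{for all }P\in\cP,\ j\in[n].$$
This class is closed under lifting. Let $I^{[c]}$ be obtained from $I$ by dividing all weights by $c$ and doubling all covariance matrices in the normal ranges. For $c\ge1$ this makes the GDRC more demanding. We say that a bound $W$ has \emph{factor} $c$ if
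$$V(I)\le W(I)\le V(I^{[c]})\qquad\text{for all rational }I\in\mathcal I_\Gamma .$$
The test $W\le0$ is then safe, and it accepts every decision that satisfies the more demanding GDRC.

\begin{thm}\label{thm:factor}
Suppose that $\phi(0)<\infty$ and that $\phi(t)/(t-1)^2$ is nonincreasing on $(0,\infty)\setminus\{1\}$.
\begin{itemize}
\item[(a)] For every $\Gamma>1$, the value of one semidefinite program of polynomial size is a bound with factor $\phi(0)(\Gamma-1)^2/\phi(\Gamma)$.
\item[(b)] There is a $\kappa>0$, depending only on $\phi$, with the following property. For rational $\Gamma\ge1024$ and $1\le c\le\kappa\Gamma^2/\phi(\Gamma)$, it is NP-hard to distinguish $V(I)>0.85$ from $V(I^{[c]})<0.8$ in $\mathcal I_\Gamma$, even when $g$ is the absolute value of a linear form. So no polynomial-time computable bound has factor $c$, unless {\rm P}${}={}${\rm NP}.
\end{itemize}
\end{thm}

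\begin{proof}
(a) Put $c_1=(\Gamma-1)^2/\phi(\Gamma)$. Let $W(I)$ be the value of $I^{[c_1]}$ with $\phi$ replaced by $(t-1)^2$. By Theorem \ref{thm:exact} and Example \ref{ex:cr}, it is the value of a semidefinite program. The assumption gives $\phi(t)\le\phi(0)(t-1)^2$, so $W(I)\le V(I^{[\phi(0)c_1]})$.

For the other inequality, let $P\in\cP$, $R=L_jP$ and $R'\in\cP_j$. Put $R''=(1-1/\Gamma)R'+R/\Gamma$. Its mean is zero, and its covariance is at most the sum of two covariance matrices from $\cP_j$. So $R''$ lies in the doubled normal range. Moreover $dR/dR''\le\Gamma$, and $(t-1)^2\le c_1\phi(t)$ on $[0,\Gamma]$. Together with convexity this gives
$$c_1^{-1}\chi^2(R\|R'')\le D_\phi(R\|R'')\le D_\phi(R\|R').$$
Hence $V(I)\le W(I)$.

(b) Let $q=512/\Gamma\le1/2$. Take $\xi=(s,y)$, $g=|s|$, and the maps $L_\pm\xi=s\pm y$, each with weight $\eta/2$. The outer set has mean zero and covariance at most $\operatorname{diag}(1,1/q-1)$. The normal range has mean zero and variance at most $1/512$. This instance $I$ lies in $\mathcal I_\Gamma$.

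Let $s=\pm1$ be uniform. Given $s$, let $u=s/q$ with probability $q$ and $u=0$ otherwise, and put $y=u-s$. As in Step 3 of Theorem \ref{thm:gap}, both $s+y$ and $s-y$ have the first two moments of $u$ on each of the two pieces. Changing the probability $q$ to $q/\Gamma$, with the atoms kept, gives a law of $u$ in the normal range. By \eqref{hD},
$$U(I)\ge1-\eta D,\qquad D=\frac q\Gamma\phi(\Gamma)+\Phi\Big(1-q,1-\frac q\Gamma\Big)\le\frac q\Gamma\phi(\Gamma)+2\phi(0)q^2\le C\,\frac{\phi(\Gamma)}{\Gamma^2}.$$
Here $C$ depends only on $\phi$, because $\phi(\Gamma)\ge\phi(2)>0$. Choose a rational $\eta$ between $\Gamma^2/(16C\phi(\Gamma))$ and twice this number. Then $U(I)\ge7/8$.

Next let $P\in\cP$ satisfy $E_P|s|>3/4$. Since $E_P|s|\le\frac12+P(|s|\ge\frac12)^{1/2}$, we have $P(|s|\ge\frac12)\ge1/16$. As $\max(|s+y|,|s-y|)\ge|s|$, one of the laws $L_\pm P$ gives the set $\{|u|\ge\frac12\}$ a mass $a\ge1/32$. Every law in the doubled normal range gives it a mass $b\le1/64$. The divergence between the two laws is at least $\Phi(a,b)\ge a\phi(2)/2\ge\phi(2)/64$, because $\phi(t)/t$ is nondecreasing for $t\ge1$. If $c\le\eta\phi(2)/32$, the penalty in $I^{[c]}$ is therefore at least $1/4$. As $E_P|s|\le1$ on $\cP$, it follows that $V(I^{[c]})\le3/4$.

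Take $\kappa=\phi(2)/(512C)$ and apply Theorem \ref{thm:hard} with $I'=I^{[c]}$.
\end{proof}

\begin{example}
The assumption of Theorem \ref{thm:factor} holds when $\phi(0)<\infty$ and $\phi$ has a continuous nonincreasing second derivative, since $\phi(t)/(t-1)^2=\int_0^1(1-s)\phi''(1+s(t-1))\,ds$. Unless P${}={}$NP, the best factor as $\Gamma\to\infty$ therefore has order $\Gamma/\log\Gamma$ for the Kullback--Leibler divergence, order $\Gamma^{2-p}$ for the Cressie--Read divergences with $1<p<2$, and order $\Gamma$ for the Hellinger and Jensen--Shannon divergences.
\end{example}

\section{A numerical example}
The following example can be checked by hand. Two assets have centered returns $s+y$ and $s-y$. The risk of the equally weighted portfolio is measured by $g=|s|$. The possible laws of $(s,y)$ have mean zero and covariance at most $\operatorname{diag}(1,99)$. Each asset has weight $1/2$ in the penalty, and its normal range is mean zero and variance at most $1/16$.

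For Pearson's $\chi^2$, the Cauchy--Schwarz inequality gives $d_\pm(R)\ge16(E_R|u|)^2-1$. With $a=E_P|s|$, convexity shows that the penalty is at least $\max\{0,16a^2-1\}$. So $V\le1/4$, with equality for $s=\pm1/4$ and $y=0$. By Theorem \ref{thm:exact}, $V=U=1/4$.

For the Kullback--Leibler divergence, use the relaxed solution in the proof of Theorem \ref{thm:factor}(b), with the probability $q=1/100$ reduced by the factor $1600$. This gives
$$U\ge1-\frac{\log1600}{100}>0.92 .$$
On the other hand, the Donsker--Varadhan inequality gives $d_\pm(R)\ge E_R\log(1+4u^2)-\log\frac54$. Since $(1+a^2)(1+b^2)\ge\max\{1,(a+b)^2\}$, the true penalty is at least $E_P\log^+(4|s|)-\log\frac54$. Differentiation shows that $|s|-\log^+(4|s|)\le\frac14+\frac18s^2$. Hence
$$V\le\frac38+\log\frac54<0.6 .$$
The relaxation explains the deviation of each asset by a rare jump, which costs little in Kullback--Leibler divergence. No joint law can do this for both assets, because their average must still have absolute value one. Under $\chi^2$ a rare jump is no cheaper than a steady deviation, and the gap disappears.

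\section{Conclusion}
For convex piecewise linear constraints and the moment sets of Section 2, we have determined when a GDRC with several $\phi$-divergence penalties can be reduced to moments without loss. The answer is condition (C). For every other generator the GDRC is coNP-hard, and unless P${}={}$NP the moment relaxation is, in the worst case, as accurate as any polynomial-time safe method. This gives a computational justification for the moment-based approach of \cite{DHW}, applied to each piece of the constraint function.

Our hard instances have a growing number of penalties, and we have not studied a fixed number $n\ge2$. Support information in the normal ranges and the leading constant in Theorem \ref{thm:factor} also remain to be treated.

\end{document}
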